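# Reused Audits: The Price of a Fixed Validation Set in Multi-Distribution Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Haghtalab, Jordan and Zhao showed that no-regret play between a learner and an auditor solves convex multi-distribution learning with $O((D+n\log n)/\varepsilon^2)$ samples. Here $n$ is the number of groups and $D$ is the squared radius of the parameter set. In their practical algorithm, R-MDL, the auditor repeatedly samples from one fixed validation set per group. We determine, up to logarithmic factors, how large these sets must be.

With the standard step sizes the answer is $\widetilde\Theta(\sqrt D/\varepsilon^2)$ points per group, so the additive rate $D+n$ becomes $D+n\sqrt D$. A slower auditor needs $\widetilde\Theta(\min\{\sqrt D,D^{1/4}/\sqrt\varepsilon\}/\varepsilon^2)$ points, and no admissible learning rate does better. If the group weights are applied by reweighting instead of resampling, $\widetilde\Omega(D/\varepsilon^2)$ points per group are necessary. The lower bounds hold for ordinary stochastic gradient descent on convex Lipschitz losses, even with fresh training data. The upper bounds follow from a generalization theorem valid for every learner and every bounded loss.

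## 1 Introduction

Multi-distribution learning asks for one model whose risk is small on each of $n$ distributions, or *groups*. Haghtalab, Jordan and Zhao [12] solve it through a game. An auditor maintains weights on the groups, and a learner trains on data drawn according to those weights. For convex Lipschitz losses on a set of squared radius $D$, these dynamics reach excess risk $\varepsilon$ with $O((D+n\log n)/\varepsilon^2)$ samples. The strength of this bound is that $D$ and $n$ are added rather than multiplied.

The proof requires new data for every audit. The algorithm that [12] proposes for practice, R-MDL (their Algorithm 3), departs from this requirement. Throughout training, its auditor samples with replacement from a fixed validation set for each group. The authors present R-MDL as an instance of their general recipe and report large gains over the method of Sagawa et al. [18]. They attribute these gains to resampling the groups instead of reweighting them. This leaves two questions. Does the additive bound survive the reuse of validation data? And does it matter how the weights are applied?

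Reuse looks harmless, because the learner never sees a validation point and the validation data only move $n$ slowly changing weights. We show that it has a polynomial price, and we determine that price. For $T$ rounds and auditor learning rate $\eta$, the critical number of validation points per group is

$$
m_*=\min\left\{\frac{\sqrt T}{\varepsilon},\ \frac{\eta^{1/2}T^{3/4}}{\varepsilon^{3/2}}\right\}. \tag{1}
$$

Table 1 gives the consequences at the usual horizon $T=\widetilde\Theta(D/\varepsilon^2)$.

| Auditor's data | Weights applied by | Auditor's rate | Total samples | Reference |
|---|---|---|---|---|
| Fresh | Resampling | Standard | $\widetilde\Theta(\varepsilon^{-2}(D+n))$ | [12, 20] |
| Reused | Resampling | $\sqrt{\log n/T}$ | $\widetilde\Theta(\varepsilon^{-2}(D+n\sqrt D))$ | Thms 4.2, 4.5 |
| Reused | Resampling | Best in $[1/(\varepsilon T),1]$ | $\widetilde\Theta(\varepsilon^{-2}(D+n\min\{\sqrt D,D^{1/4}/\sqrt\varepsilon\}))$ | Thms 4.2, 4.5 |
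| Reused | Reweighting | Any in $[1/(\varepsilon T),1]$ | $\widetilde\Omega(\varepsilon^{-2}nD)$ | Thm 5.1 |

*Table 1. Training plus validation points needed for expected excess risk $\varepsilon$. Our lower bounds assume that $D$ and $1/\varepsilon$ exceed a fixed power of $\log(nT)$. Below $\eta=1/(\varepsilon T)$, the auditor's average regret bound is already of order at least $\varepsilon$.*

- *Upper bound.* Under resampling, a validation set of size $m$ stays accurate to within $\widetilde O\big(m^{-1/2}+\frac{\sqrt T}{m}\min\{1,\eta m\}^{1/3}\big)$ whenever $\eta$ is at most the standard rate (Theorem 4.1). This needs no assumption on the learner or the model class. It follows that $\widetilde O(m_*)$ points per group suffice.

- *Lower bound.* With fewer than $m_*/\mathrm{polylog}$ points per group, projected stochastic gradient descent (SGD) can overfit the validation sets through the group draws alone. The auditor then abandons the worst group (Theorem 4.5).

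- *Resampling versus reweighting.* With reweighting, the same failure occurs up to $D/(\varepsilon^2\,\mathrm{polylog})$ points per group (Theorem 5.1). Resampling therefore has a provable advantage, which is at least quadratic in the dependence on $D$.

The lower bounds concern these algorithms. They do not affect the fresh-sample theorems of [12].

### 1.1 Related Work

**Multi-distribution learning.** Rates comparable to those of [12] were obtained for convex losses by Soma et al. [20] and L. Zhang et al. [22], and for VC classes by Peng [16] and Z. Zhang et al. [23]. The algorithm of [23] reuses the learner's samples through uniform convergence, but draws fresh samples for the auditor. We know of no earlier analysis of R-MDL.

**Adaptive data analysis.** Dwork et al. [8] and Bassily et al. [3] protect a holdout set by adding noise, so that about $\sqrt T$ points answer $T$ queries to constant accuracy. Hardt and Ullman [14] and Steinke and Ullman [21] prove lower bounds using adversarial analysts who see the answers. Zrnic and Hardt [25] give upper bounds for analysts modeled by stable dynamics.

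The closest result is due to Blanc [4], who shows that subsampling alone protects a holdout set when each query has few possible outputs. That theorem covers zero-one losses. It does not cover real-valued losses, where one value can identify the sampled point, and Theorem 5.1 shows that this obstruction is real. One could instead charge each group draw as an exponential mechanism, as in [11], but composition then needs $m$ of order at least $\eta T^{3/2}$. At the standard rate this is about $T$.

Our upper bounds borrow average leave-one-out stability from [4, 10], the moment induction from [15], multiplicative-weights correction from [13], and description-length arguments from [8]. Our lower bound uses linear reconstruction with Hadamard queries [7, 9], and then aggregates the answers as in the attack of Blum and Hardt [5].

**Gradient methods.** Amir et al. [1] and Schliserman et al. [19] use maxima of affine functions to make gradient descent overfit its training set. The latter store information about the data in the iterate, an idea that Lemma 3.2 adopts. In our setting no gradient is ever taken on the data being overfitted. An et al. [2] compare resampling and reweighting for fixed weights, through the stability of SGD near minimizers.

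## 2 Preliminaries

Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, $\mathbf 1_j$ is a standard basis vector, and $\sigma(x)=1/(1+e^{-x})$. For a distribution $P$ and a sample $S$, we write $P(q)$ and $S(q)$ for the respective means of a function $q$.

### 2.1 Multi-Distribution Learning with Validation Sets

An instance consists of distributions $P_1,\dots,P_n$ on a space $\mathcal Z$, with $n\ge2$, and a loss $\ell:\Theta\times\mathcal Z\to[0,1]$. Put
$$\mathcal R_i(\theta)=P_i(\ell(\theta,\cdot)),\qquad \mathrm{OPT}=\min_\theta\max_i\mathcal R_i(\theta).$$
The *excess risk* of $\theta$ is $\max_i\mathcal R_i(\theta)-\mathrm{OPT}$. The instance is *convex with squared radius $D$* if $\Theta$ is a compact convex Euclidean set within distance $\sqrt D$ of the starting point $\theta_1$, and each $\ell(\cdot,z)$ is convex and 1-Lipschitz.

We study R-MDL with batch size one. To isolate the effect of validation reuse, we give the learner fresh training data.

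> **Algorithm 1 (R-MDL).** For each group $i$, draw $S_i=(z_{i,1},\dots,z_{i,m})\sim P_i^m$. For $t=1,\dots,T$:
>
> 1. Set $w_{t,i}\propto\exp(\eta\sum_{s<t}Y_{s,i})$.
> 2. For each $i$, draw $J_{t,i}$ uniformly from $[m]$ and set $Y_{t,i}=\ell(\theta_t,z_{i,J_{t,i}})$.
> 3. Draw $i_t\sim w_t$ and a fresh point $z'_t\sim P_{i_t}$. The learner receives $(i_t,z'_t)$ and chooses $\theta_{t+1}$.
>
> Return $\bar\theta=\frac1T\sum_t\theta_t$.

The learner's *view* consists of its private randomness and the pairs $(i_t,z'_t)$. The SGD learner uses
$$\theta_{t+1}=\operatorname{Proj}_\Theta\big(\theta_t-\lambda\nabla\ell(\theta_t,z'_t)\big),\qquad \lambda=\sqrt{D/T}.$$
We call Step 3 *resampling*. In the *reweighting* variant, SGD receives a fresh point $z'_{t,i}$ from every group and uses the gradient $\sum_iw_{t,i}\nabla\ell(\theta_t,z'_{t,i})$.

### 2.2 Technical Background

Besides the Hoeffding, Azuma and Efron–Stein inequalities, we use two standard facts.

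**Fact 2.1 ([6, 24]).** The weights satisfy
$$\max_i\sum_tY_{t,i}-\sum_t\langle w_t,Y_t\rangle\le\frac{\log n}{\eta}+\frac{\eta T}8.$$
On a convex instance with squared radius $D$, SGD satisfies $\sum_t(\ell(\theta_t,z'_t)-\ell(\theta,z'_t))\le\sqrt{DT}$ for every $\theta\in\Theta$.

**Fact 2.2 (Bernstein's inequality [17]).** Let $\xi_t$ be martingale differences in a Euclidean space. Suppose that $\|\xi_t\|\le a$ and $\sum_t\mathbb E[\|\xi_t\|^2\mid\text{past}]\le V$ almost surely. For $u\ge1$, with probability at least $1-2e^{-u}$,
$$\Big\|\sum_t\xi_t\Big\|=O(\sqrt{Vu}+au).$$

## 3 Overview of Our Approach

We treat the auditor as a channel from the validation data to the learner. The upper bounds limit what the channel can carry. The lower bounds build a loss on which SGD uses it fully.

### 3.1 The Auditor as a Channel

A *bit process* has a sample $S=(z_1,\dots,z_m)\sim P^m$ and independent uniform indices $J_t\in[m]$. It generates bits $g_1,\dots,g_T$ by
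$$Y_t=q_t(z_{J_t}),\qquad X_t=\sum_{s<t}Y_s,\qquad g_t\sim\mathrm{Bernoulli}\big(\sigma(\eta X_t-\tau_t)\big).$$
The query $q_t:\mathcal Z\to[0,1]$ and the threshold $\tau_t\in\mathbb R$ are deterministic functions of $g_{1:t-1}$.

**Fact 3.1.** Fix a group $i$. After conditioning on variables independent of $S_i$ and its indices, Algorithm 1 is a bit process for $S_i$ with $g_t=1\{i_t=i\}$. The learner's view is a function of the bits.

*Proof.* Condition on the other validation sets and their indices, and on the learner's randomness. Also draw in advance, and condition on, one training point per round and group, and the uniform variables used to choose $i_t$ when $i_t\ne i$. By induction, $g_{1:t-1}$ determines $\theta_{1:t}$ and the scores of the other groups. Take $q_t=\ell(\theta_t,\cdot)$ and $\tau_t=\log\sum_{i'\ne i}\exp(\eta\sum_{s<t}Y_{s,i'})$. ∎

An informal calculation explains (1). Suppose a query $q$ is held for $L$ rounds. Its average score estimates $S(q)$ with error $L^{-1/2}$, and the bits reveal that average with error $(\eta L^{3/2})^{-1}$. The answer is useful once both errors are below $m^{-1/2}$, which takes $L\approx\max\{m,(m/\eta^2)^{1/3}\}$. From $T/L$ useful answers one can overfit by $\sqrt{T/(Lm)}$. This equals $\varepsilon$ at $m=m_*$.

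### 3.2 Programming Gradient Descent

We next show that a convex loss can make SGD remember its history and act on it.

Let $\mathcal Z$ be finite and let $U$ be a box containing $0$. Let $f:U\times\mathcal Z\to[0,3/4]$ be affine in its first argument, with $\|\nabla f\|\le1/4$. The *record* $\pi_t$ is the probability vector on $\mathcal Z$ with which gradients are averaged in round $t$. Under resampling it is a point mass.

A deterministic *controller* chooses a force $b_t$ and an offset $o_t:\mathcal Z\to\mathbb R$ such that
$$\|b_t\|\le\tfrac14,\qquad |\langle b_t,y\rangle|+|o_t(z)|\le\lambda/100\quad\text{for all }y\in U,\ z\in\mathcal Z. \tag{2}$$
It may use $\pi_{1:t-1}$ under resampling, and $\pi_{1:t-2}$ under reweighting. In the *controlled process*, the auditor scores a point $z$ by $f(y_t,z)+o_t(z)$, and
$$y_1=0,\qquad y_{t+1}=\operatorname{Proj}_U\Big(y_t-\lambda\sum_z\pi_t(z)\nabla f(y_t,z)+\lambda b_t\Big).$$

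**Lemma 3.2.** Suppose $\lambda\le1$ and every record has at most three atoms. There are a compact convex set $V\ni0$ of diameter at most 1 and a convex 1-Lipschitz loss $\ell:(U\times V)\times\mathcal Z\to[0,1]$ with the following properties.

1. $\ell((y,v),z)\ge f(y,z)$, with equality when $v=0$.
2. From a suitable starting point $(0,v_1)$, Algorithm 1 with SGD reproduces the sequence $(y_t,w_t)$ of the controlled process. The loss is differentiable at every iterate.

*Proof.* The possible histories of records form a finite tree. Give $v$ one coordinate for each pair $(h,z)$, where $h$ is a history of length less than $T$, and one extra coordinate. Let $p_\varnothing$ be the extra basis vector. If $h^+$ extends $h$ by the record $\pi$, let $p_{h^+}=\sum_z\pi(z)\mathbf 1_{(h,z)}$. These vectors are distinct, and $\|p_h\|^2\in[1/3,1]$.

Let $V=\{v\ge0:\|v\|_1\le\lambda/4\}$. Writing $b_h,o_h$ for the controller's choices after history $h$, define
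$$F_h=\tfrac14\langle p_h-\mathbf 1_{(h,z)},v\rangle-\tfrac\lambda{32}\|p_h\|^2-\langle b_h,y\rangle+o_h(z),$$
$$\ell=f+\max\{0,\max_hF_h\}.$$
This loss is convex and 1-Lipschitz, and $0\le\ell-f\le1/8$. At $v=0$ we have $F_h\le-\lambda/96+\lambda/100<0$, which proves property 1.

Suppose the current history is $h$ and $v=\lambda p_h/4$. For every $h'$,
$$F_{h'}\le\tfrac\lambda{32}\big(\|p_h\|^2-\|p_h-p_{h'}\|^2\big)-\langle b_{h'},y\rangle+o_{h'}(z),$$
with equality at $h'=h$. In particular, $F_h>0$.

If $p_h$ and $p_{h'}$ have disjoint supports, then $F_h-F_{h'}\ge\lambda/48-2\lambda/100>0$. Distinct histories have overlapping supports only if they are siblings under reweighting. They then have the same force and offset, so again $F_h>F_{h'}$.

Thus $F_h$ is the unique active piece for every $z$. The gradient step updates $y$ as prescribed and sends $v$ to $\lambda p_{h^+}/4$. The validation scores equal $f+o_h$ plus a term common to all groups, which does not affect the weights. Starting from $v_1=\lambda p_\varnothing/4$, property 2 follows by induction. ∎

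## 4 Resampling

### 4.1 Sample Complexity Upper Bound

Define
$$\Gamma=\frac1{\sqrt m}+\frac{\sqrt T}{m}\min\{1,\eta m\}^{1/3}.$$

**Theorem 4.1.** Run Algorithm 1 with $\eta\le1/2$, any learner and any loss in $[0,1]$. Fix a group $i$ and $\delta\in(0,1/2]$. Let $q:\mathcal Z\to[0,1]$ be chosen as a function of the learner's view. With probability at least $1-\delta$,
$$|S_i(q)-P_i(q)|=O(\Lambda^2\Gamma),\qquad\text{where }\Lambda=\log(4mT/\delta)+\eta^2T.$$

**Theorem 4.2.** On a convex instance with squared radius $D$, run Algorithm 1 with SGD and $\eta\le\min\{1/2,\sqrt{\log n/T}\}$. Its expected excess risk is at most
$$\sqrt{D/T}+\frac{2\log n}{\eta T}+O\big(\Gamma\log^2(nmT)\big).$$
In particular, if $T\ge16D/\varepsilon^2$ and $\eta\ge8\log n/(\varepsilon T)$, then $\widetilde O(m_*)$ validation points per group give expected excess risk at most $\varepsilon$.

*Proof.* Apply Theorem 4.1 to every group with $\delta=1/(nm)$. For each $q$ determined by the view, this gives
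$$\mathbb E\max_i|S_i(q)-P_i(q)|\le\Gamma':=O\big(\Gamma\log^2(nmT)\big).$$
Put $q_t=\ell(\theta_t,\cdot)$. Use convexity, this bound for $\frac1T\sum_tq_t$, and the maximal inequality for the $n$ martingales $\sum_t(S_i(q_t)-Y_{t,i})$. We obtain
$$\mathbb E\max_i\mathcal R_i(\bar\theta)\le\Gamma'+\sqrt{\frac{\log n}{2T}}+\frac1T\,\mathbb E\max_i\sum_tY_{t,i}.$$
Moreover,
$$\mathbb E\langle w_t,Y_t\rangle=\mathbb E\,S_{i_t}(q_t)\le\Gamma'+\mathbb E\,\ell(\theta_t,z'_t).$$
Now apply both parts of Fact 2.1, comparing with a minimax optimal $\theta$. The first assertion follows because $\eta$ and $\sqrt{\log n/T}$ are both at most $\log n/(\eta T)$. Under the further conditions, $m_*\ge\varepsilon^{-2}$, so $\Gamma\le2\varepsilon\sqrt{m_*/m}$ for all $m\ge m_*$. This gives the second assertion. ∎

By Fact 3.1, Theorem 4.1 follows from two lemmas about a bit process in which $q$ is a function of $g=g_{1:T}$. Both use the $\Lambda$ of Theorem 4.1, which exceeds 2.

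**Lemma 4.3.** With probability at least $1-\delta$,
$$|S(q)-P(q)|=O\big(\Lambda^2(m^{-1/2}+\sqrt T/m)\big).$$

**Lemma 4.4.** If $\eta m\le1$, then with probability at least $1-\delta$,
$$|S(q)-P(q)|^2\le\frac{250\Lambda}m\Big(1+T(\eta^2/m)^{1/3}\Big).$$

The first lemma rests on a deletion property. The law of the bits depends almost entirely on the first few moments of each score. Deleting a typical point changes these moments in the same way as a slight tilt of the sampling probabilities.

Let $\Delta=C_0\Lambda(m^{-1/2}+\sqrt T/m)$, with $C_0$ a large constant. We may assume $\Delta\le1/6$, since otherwise Lemma 4.3 is trivial. Write $\mathbb E_S$ for expectation when the process is run on a fixed sample $S$, of any size.

**Claim 4.1.** Fix $S$ of size $m'\in[m/2,m]$. There are random variables $W_1,\dots,W_{m'}\ge0$ such that:

(a) For every $j$ and every $\psi:\{0,1\}^T\to[0,1]$, we have $\mathbb E_S[W_j\psi(g)]\le\mathbb E_{S\setminus j}[\psi(g)]+e^{-8\Lambda}$.

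(b) With probability at least $1-e^{-8\Lambda}$, we have $\frac1{m'}\sum_j(1-W_j)_+\le\Delta$.

*Proof of Lemma 4.3.* Let $G=S(q)-P(q)$, and let $G_{-j}$ be the same difference with $z_j$ omitted from the empirical mean. For a sample of size $m'$, we have $|G-G_{-j}|\le1/m'$. Put
$$B=4e^7/\delta\le e^{5\Lambda},\qquad\chi_r(x)=\min\{(1+x/2)^r,B\}.$$
Let $a_{r,m'}=\mathbb E\chi_r(G)$ for the process on $m'$ independent points.

The numbers $f_j=1+(q(z_j)-P(q))/2$ lie in $[1/2,3/2]$ and have mean $1+G/2$. On the event in (b),
$$\frac1{m'}\sum_jW_jf_j\ge(1-3\Delta)(1+G/2).$$
We also have $\chi_r(G)\le(1+G/2)\chi_{r-1}(G)$ and $\chi_{r-1}(G)\le e^{r/m'}\chi_{r-1}(G_{-j})$. Hence
$$(1-3\Delta)a_{r,m'}\le\frac{e^{r/m'}}{m'}\sum_j\mathbb E[W_jf_j\chi_{r-1}(G_{-j})]+Be^{-8\Lambda}.$$
Apply (a) to each summand, conditionally on $S$. In the process run on $S\setminus j$, the point $z_j$ is independent of the bits and the other points. Thus $f_j$ has conditional mean 1, and
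$$a_{r,m'}\le e^{6\Delta+2r/m}\big(a_{r-1,m'-1}+3e^{-3\Lambda}\big).$$

Take $r=\lfloor1/\Delta\rfloor\le\sqrt m/2$. Iterating from $a_{0,m-r}=1$ gives $a_{r,m}\le2e^7$. By Markov's inequality, $(1+G/2)^r<B$ with probability at least $1-\delta/2$. In that case $G\le3(\log B)/r\le30\Lambda\Delta$. Applying the same argument to $1-q$ completes the proof. ∎

*Proof of Claim 4.1.* Let $k=\lceil9\Lambda\rceil$. Let $H_t$ be the orthogonal projection of $\mathbb R^{m'}$ onto the span of the vectors $(q_t(z_l)^d)_{l\le m'}$, for $d=0,\dots,k$. Define
$$\nu_{t,j}(l)=\frac{1-(H_t)_{jl}}{m'-1},\qquad W_j=\prod_tm'\nu_{t,j}(J_t).$$
Entries of an orthogonal projection are at most 1, so $\nu_{t,j}\ge0$. Every $p$ in the range of $H_t$ satisfies
$$\sum_l\nu_{t,j}(l)p_l=\frac1{m'-1}\sum_{l\ne j}p_l.$$
Thus $\nu_{t,j}$ is a probability vector. Under it, $Y_t$ has the same first $k$ moments as under uniform sampling from $S\setminus j$. Weighting by $W_j$ amounts to drawing every $J_t$ from $\nu_{t,j}$.

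*Part (a).* We use Lindeberg's replacement method. In both the tilted and the deleted process, the law of $Y_t$ given the past depends only on $g_{1:t-1}$. Pass from one process to the other one round at a time, and consider two hybrids that differ in round $s$.

Let $\mathbb P^0$ be the law of $(g,(Y_t)_{t\ne s})$ when $Y_s$ is set to zero. Let $p_t$ be the conditional probability of $g_t=1$ in that process. Setting $Y_s=y$ instead multiplies this law by
$$\Phi(y)=\prod_{t>s}\frac{e^{\eta yg_t}}{1-p_t+p_te^{\eta y}}.$$
In particular, $\mathbb E^0\Phi(y)=1$ for all real $y$. For complex $y$ with $|y|\le4$,
$$|1-p+pe^{\eta y}|\ge(1-p+pe^{\eta\operatorname{Re}y})\cos(\eta\operatorname{Im}y/2)\ge(1-p+pe^{\eta\operatorname{Re}y})e^{-4\eta^2}.$$
So $\Phi$ is analytic on this disk, and $\mathbb E^0|\Phi(y)|\le e^{4\eta^2T}$ there. By Cauchy's formula, its Taylor coefficients satisfy $\mathbb E^0|\Phi_d|\le e^{4\eta^2T}4^{-d}$.

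The two laws of $Y_s$ have equal moments up to order $k$, and their higher moments differ by at most 1. The two laws of $g$ therefore differ in $\ell_1$ by at most $\sum_{d>k}\mathbb E^0|\Phi_d|$. Summing over $s$ gives at most $Te^{4\eta^2T}4^{-k}\le e^{-8\Lambda}$.

*Part (b).* Let $\widetilde H_t$ be $H_t$ minus the projection onto constant vectors. It is a projection of rank at most $k$. Put $\xi_t=\frac{m'}{m'-1}\widetilde H_t\mathbf 1_{J_t}$, so that $W_j=\prod_t(1-\xi_{t,j})$. The $\xi_t$ are martingale differences with
$$\|\xi_t\|\le2,\qquad\mathbb E[\|\xi_t\|^2\mid\text{past}]\le4k/m'.$$
We have
$$(1-W_j)_+\le\Big|\sum_t\xi_{t,j}\Big|+4\sum_t\xi_{t,j}^2.$$
This is immediate if some $\xi_{t,j}>1/2$, and otherwise follows from $\log(1-x)\ge-x-x^2$. Averaging over $j$ gives
$$\frac1{m'}\sum_j(1-W_j)_+\le\frac{\|\sum_t\xi_t\|}{\sqrt{m'}}+\frac4{m'}\sum_t\|\xi_t\|^2.$$
Apply Fact 2.2, with $u=9\Lambda$, to $\xi_t$ and to the centered variables $\|\xi_t\|^2$. The right side is then $O(\Lambda(\sqrt T/m+m^{-1/2}+T/m^2))$. Since $T\le m^2$, this is at most $\Delta$. ∎

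For the second lemma, we show that the bits can nearly be simulated from a short advice string, without access to the sample.

*Proof of Lemma 4.4.* Put
$$L=\lceil(m/\eta^2)^{1/3}\rceil\ge m,\qquad N=\lceil T/L\rceil,\qquad\alpha=4\sqrt{\Lambda/m}.$$
Run a predictor alongside the process. It holds a number $\widehat X_t$ and a distribution $\widehat P$, initially $0$ and $P$. Time 1 counts as a reset. For $t\ge2$, before $g_t$ is drawn, the predictor does the following.

1. Set $\widehat X_t=\widehat X_{t-1}+\widehat P(q_{t-1})$.
2. If $|X_t-\widehat X_t|>3L\alpha$, make a *correction*. Let $t_0$ be the last reset time, let $\bar q=\frac1L\sum_{j=t_0}^{t-1}q_j$, and let $s$ be the sign of $X_t-\widehat X_t$. Multiply $\widehat P$ by $e^{s\alpha\bar q}$ and normalize.
3. After a correction, or if $t\equiv1\pmod L$, *reset* $\widehat X_t=\lfloor X_t\rfloor$.

Stop everything at the $80N$-th correction, if it occurs. Note that $\bar q$ takes values in $[0,1]$, and that $|X_t-\widehat X_t|\le3L\alpha$ whenever a bit is drawn.

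*Corrections raise the likelihood of the sample.* By Azuma's inequality, except with probability $2T^2e^{-2L\alpha^2}\le\delta/4$, we have $|\sum(Y_j-S(q_j))|\le L\alpha$ on every window of length at most $L$. Assume this event. Since $L\alpha\ge1$, each correction has $s(S(\bar q)-\widehat P(\bar q))\ge\alpha$. By Hoeffding's lemma, it increases $S(\log(d\widehat P/dP))$ by at least $\alpha^2-\alpha^2/8\ge\alpha^2/2$. After $80N$ corrections,
$$\prod_{j=1}^m\frac{d\widehat P}{dP}(z_j)\ge e^{640N\Lambda}. \tag{3}$$

*The advice is short.* Record the time, type and value of every reset. The type is the sign of the correction, or zero if there is none. There are at most $(4T^2)^{81N}\le e^{162N\Lambda}$ such advice strings. Given the advice and the bits, the predictor can be run without $S$.

For a fixed string $a$, let $Q_a$ be the process that uses this advice and draws its bits from $\widehat X_t$ in place of $X_t$. Under $Q_a$, the bits and $\widehat P$ are independent of $S$.

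*Changing measure.* Let $W$ be the product, over the drawn bits, of the true probability divided by the predicted probability. Bernoulli laws $p,\hat p$ with logits $x,\hat x$ satisfy
$$\sum_gp(g)^2/\hat p(g)\le e^{(x-\hat x)^2/4},$$
because $\log(1+e^x)$ has second derivative at most $1/4$. Since $\eta^2L^3\le8m$,
$$\mathbb EW\le e^{T(3\eta L\alpha)^2/4}\le e^{288N\Lambda}.$$
So $W\le e^{289N\Lambda}$ except with probability $\delta/4$. For every event $E$ of the stopped process,
$$\Pr[E,\ W\le e^{289N\Lambda}]\le e^{451N\Lambda}\max_aQ_a[E,\ \text{the advice is }a].$$

Under $Q_a$, inequality (3) has probability at most $e^{-640N\Lambda}$, by Markov's inequality. Finishing all $T$ rounds with $|S(q)-P(q)|^2>250N\Lambda/m$ has probability at most $2e^{-500N\Lambda}$, by Hoeffding's inequality. Each of these events therefore contributes at most $\delta/4$ to the true failure probability. Finally, $N\le1+T(\eta^2/m)^{1/3}$. ∎

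### 4.2 Sample Complexity Lower Bound

The next theorem matches Theorem 4.2. At the usual horizon, its parameter $c$ is an inverse polylogarithm.

**Theorem 4.5.** There is a universal constant $C$ with the following property. Let $n\ge2$, $T\ge D/\varepsilon^2$ and $\eta\in[1/(\varepsilon T),1]$. Put
$$A=\varepsilon\sqrt{T/D},\qquad c=(2A\log(nT))^{-C},$$
and assume $D\ge c^{-16}$ and $\varepsilon\le c^2$. For every $m\le c^4m_*$, there is a convex instance with $n$ groups and squared radius $D$ on which Algorithm 1 with SGD has excess risk at least $2\varepsilon$ with probability at least $3/4$.

We construct a controlled process. Its controller first estimates how the validation sets of groups 1 and 2 differ. It then moves to a model that looks unusually good on the first set. Once the auditor stops drawing group 1, it raises that group's true risk.

Throughout, $X\lesssim Y$ and $X=\widetilde O(Y)$ mean $|X|\le(2A\log(nT))^{C'}Y$, for a universal $C'$ independent of $C$. By taking $C$ large, $X\lesssim cY$ makes $|X|/Y$ smaller than any prescribed constant.

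**Parameters.** Let $M$ be a multiple of $m$ in $[c^4m_*,2c^4m_*]$. Let $K$ be the least power of two that is at least $(10^4\varepsilon\log T/c)^2M$. Put
$$\kappa=\frac{\lambda^2}{5000K},\qquad L=\lceil\max\{1/\kappa,L'\}\rceil,\qquad
L'=\begin{cases}(M/(\eta^2c^4))^{1/3}&\text{if }\eta\le T^{-1/2},\\ 1/(c\varepsilon\eta)&\text{otherwise.}\end{cases}$$
We have $\lambda=\varepsilon/A$ and $\varepsilon^{-2}D^{1/4}\le m_*\le\sqrt T/\varepsilon\le T$. Together with $K\lesssim\varepsilon^2M/c^2$, these give
$$\varepsilon^{-2}\le M\le2c^4T,\qquad c^{-2}\le K\le\min\{M,D/5\},\qquad M/c^2\le1/\kappa\lesssim M/c^2. \tag{4}$$
The first term of (1) gives $K/\kappa\lesssim c^4T$, and also $KL'\lesssim cT$ when $\eta>T^{-1/2}$. The second term gives $KL'\lesssim c^2T$ when $\eta\le T^{-1/2}$. Hence $KL\le T/100$.

**The instance.** A *basic vector* is uniform on $\{\pm\mathbf 1_j:j\in[K]\}$. A data point is a pair $(i,\zeta)$, where $\zeta$ is the average of $M/m$ independent basic vectors. Groups 1 and 2 carry their own labels $i$, and all other groups carry the label 3. On $U=[-2,2]^K\times[0,1]$, define
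$$f((u,a),(i,\zeta))=\tfrac12+c\langle u,\zeta\rangle+8\varepsilon a\,1\{i=1\}-\tfrac14\,1\{i=3\}.$$
Let $\mu$ be the mean of $\zeta$ over $S_1$ minus its mean over $S_2$. It is distributed as $1/M$ times a sum of $2M$ independent basic vectors.

**The controller.** Put $T_0=\lfloor T/8\rfloor$. The controller makes $u_t$ follow a reference path $r_t\in[-1,1]^K$. Let $\varphi_1,\dots,\varphi_K\in\{\pm1\}^K$ be the rows of a Hadamard matrix.

- Block $k$ starts at $t_k=2T_0+1+(k-1)L$. In it, $r_{t_k+j}=\sin(2\pi j/L)\varphi_k$ for $0\le j<L$.
- At all other times up to $3T_0$, we set $r_t=0$.
- The controller then forms an estimate $\hat\mu$ and sets $s=-\operatorname{sign}(\hat\mu)\in\{\pm1\}^K$. For $t>3T_0$, it uses $r_t=\min\{1,(t-3T_0-1)/L\}s$.

Let $\zeta_t$ be the mean of $\zeta$ under the record $\pi_t$, with $\zeta_0=0$. Define
$$d_1=0,\qquad d_{t+1}=(1-\kappa)d_t-\lambda c\zeta_{t-1},\qquad e_t=d_t-\lambda c\zeta_{t-1}.$$
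The force on $u$ is $(r_{t+1}-r_t-\kappa d_t)/\lambda$ if $\|d_t\|_\infty\le1$, and zero otherwise. The force on $a$ is $\lambda/300$ for $t>5T_0$, and zero earlier. Thus $a_t=0$ up to time $5T_0$.

Offsets, specified below, have magnitude at most $\lambda/300$ and vanish after time $3T_0$. Since $\|r_{t+1}-r_t\|_\infty\le7\kappa$, the force on $u$ has $\ell_1$ norm at most $8\kappa K/\lambda\le\lambda/600$. So (2) holds.

The log-ratio $x_t=\log(w_{t,1}/w_{t,2})$ satisfies
$$x_{t+1}-x_t=\eta\big(c\langle u_t,\mu\rangle+c\xi_t+8\varepsilon a_t+\omega_t\big). \tag{5}$$
Here $\omega_t$ is the difference between the two offsets. The noise $\xi_t$ from the validation draws is a martingale difference with $|\xi_t|\le8$.

Generate the group draw in two steps. First draw a sign $g_t\in\{\pm1\}$ with mean $\tanh(x_t/2)$. Then, with probability $w_{t,1}+w_{t,2}$, use group 1 or 2 according as $g_t=1$ or $-1$. Otherwise draw one of the remaining groups.

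**Claim 4.2.** With probability at least $0.9$, all of the following hold.

1. $\|\mu\|_1\ge\frac12\sqrt{K/M}$. Consequently $\beta:=c\|\mu\|_1\ge5000\varepsilon\log T$.
2. For every $t$, we have $u_t=r_t+e_t$ and $\|e_t\|_\infty\lesssim c$.
3. On every window of $l$ rounds, $\sum\xi_t\lesssim\sqrt l$.
4. On every window of $l$ rounds, $\sum(g_t-\tanh(x_t/2))\lesssim\sqrt l$.
5. For all $k$ and $t$, we have $\langle\varphi_k,\mu\rangle\lesssim M^{-1/2}$, $\ \langle e_t,\mu\rangle\lesssim cM^{-1/2}$, and $\sum_{j\le t}\langle e_j,\mu\rangle\lesssim\sqrt T$.
6. Only groups 1 and 2 are drawn after time $T_0$. Group 1 is never drawn when $w_{t,1}\le T^{-3}$.

**Claim 4.3.** The offsets and the estimate can be chosen so that, on this event,
$$\|\hat\mu-\mu\|\lesssim c/\sqrt M,\qquad x_{3T_0+1}\le\eta T(2\varepsilon+\beta/1000). \tag{6}$$

*Proof of Theorem 4.5.* Work on the event of Claim 4.2. By (6) and item 1, $\|\hat\mu-\mu\|_1\le\|\mu\|_1/4$. Therefore
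$$c\langle s,\mu\rangle\le-c\|\mu\|_1+2c\|\hat\mu-\mu\|_1\le-\beta/2.$$

Fix $t>5T_0$ and sum (5) from time $3T_0+1$. The reference contributes nonpositive terms, and it equals $s$ in at least $2T_0-L\ge T/5$ of the rounds. By item 2, the errors $e_j$ contribute at most $\eta\beta T/1000$. By item 3 and $\sqrt T\le\varepsilon T$, the noise contributes at most $\eta\varepsilon T$. Hence
$$x_t\le\eta T\big(11\varepsilon+\beta/500-\beta/10\big)\le-\eta\beta T/20\le-3\log T,$$
where the last step uses $\eta\varepsilon T\ge1$.

Thus $w_{t,1}\le T^{-3}$, and group 1 is never drawn after time $5T_0$. From then on, $a_t$ rises by at least $\lambda^2/600$ per round until it reaches 1. This takes at most $\lceil600T/D\rceil\le T/8$ rounds. The average of $a_t$ is therefore at least $1/4$.

Now apply Lemma 3.2. The resulting instance has squared radius at most $4K+2\le D$. Since $\mathbb E\zeta=0$, the point $(u,a,v)=0$ shows that $\mathrm{OPT}\le1/2$. Since $\ell\ge f$, we have $\mathcal R_1(\bar\theta)\ge1/2+2\varepsilon$. ∎

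*Proof of Claim 4.2.* For item 1, let $Z=M\mu_j$. Then $\mathbb EZ^2=2M/K\ge2$ and $\mathbb EZ^4\le4(\mathbb EZ^2)^2$. Hölder's inequality gives $\mathbb E|Z|\ge\frac12\sqrt{2M/K}$, so $\mathbb E\|\mu\|_1\ge\sqrt{K/(2M)}$. Efron–Stein gives $\operatorname{Var}\|\mu\|_1\le4/M$. Since $K\ge c^{-2}$, Chebyshev's inequality suffices.

For item 2, write $e_t=-\lambda c\sum_{j<t}\psi_{t-j}\zeta_j$. The coefficients satisfy $0\le\psi_j\le1$ and $\sum_j\psi_j\le2/\kappa$. Each coordinate of $\zeta_j$ is a martingale difference, bounded by 1 and with conditional variance at most $1/K$. Fact 2.2 gives
$$\|e_t\|_\infty\lesssim\frac{\lambda c}{\sqrt{K\kappa}}+\lambda c\lesssim c.$$
The same bound holds for $d_t$. By induction, neither the cutoff on the force nor the projection of $u$ is ever active, and $u_t=r_t+e_t$.

Items 3 and 4 follow from Azuma's inequality and a union bound.

For item 5, the coefficients of $\sum_{j\le t}e_j$ have magnitude at most $2\lambda c/\kappa$. Fact 2.2 bounds its $\ell_\infty$ norm by $\widetilde O(c\sqrt{T/\kappa})\lesssim\sqrt{TM}$. All groups have the same law of $\zeta$, so the sequence $(e_t)$ is independent of $\mu$. For any $q$ independent of $\mu$, Hoeffding's inequality gives $\langle q,\mu\rangle\lesssim\|q\|_\infty/\sqrt M$ except with probability $T^{-3}$. Apply this to each of the listed vectors.

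For item 6, every group with label 3 scores at least $1/8$ less than group 2 in every round. After time $T_0$, their total weight is at most
$$ne^{-\eta T_0/8}\le ne^{-1/(100\varepsilon)}\le T^{-3}.$$
A union bound over rounds proves the item. Each item fails with probability at most $1/100$. ∎

*Proof of Claim 4.3.* By item 6, the controller observes $g_t$ for all $t>T_0$. We construct answers $\alpha_k$ with
$$\alpha_k-\langle\varphi_k,\mu\rangle\lesssim c/\sqrt M.$$
By orthogonality, $\hat\mu=\frac1K\sum_k\alpha_k\varphi_k$ then satisfies the first part of (6).

Let
$$G_j=\sum_{j'=0}^{j-1}\sin(2\pi j'/L)=\tfrac L{2\pi}\big(1-\cos(2\pi j/L)\big)+O(1).$$
Note that $G_L=0$. By (5), items 2, 3 and 5, and $L\ge M/c^2$, we have for $0\le j\le L$
$$x_{t_k+j}-x_{t_k}=\eta c\Big(G_j\langle\varphi_k,\mu\rangle+\widetilde O(cL/\sqrt M)\Big)+\eta\sum_{t=t_k}^{t_k+j-1}\omega_t. \tag{7}$$

*Case 1: $\eta\le T^{-1/2}$.* Use no offsets. Complete blocks of the reference sum to zero, so for $t\le3T_0+1$,
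$$x_t\lesssim\eta c\big(L/\sqrt M+\sqrt T\big)\lesssim c.$$
For the last step, (4) gives $\eta c/(\kappa\sqrt M)\lesssim\sqrt{M/T}/c\lesssim c$. Also, $\eta cL'/\sqrt M=(\eta/(c\sqrt M))^{1/3}\le c$, since $\eta\le c^8$. In particular, $x_{3T_0+1}\le1\le\eta\varepsilon T$.

On this range, $2\tanh(x/2)$ has derivative $1+\widetilde O(c^2)$. So (7) remains true with each $x$ on its left side replaced by $2\tanh(x/2)$.

Let $\widetilde G_j$ be $G_j$ minus its mean over $0\le j<L$. Then $\Sigma:=\sum_j\widetilde G_j^2=\sum_j\widetilde G_jG_j=\Theta(L^3)$. Define
$$\alpha_k=\frac2{\eta c\Sigma}\sum_{j=0}^{L-1}\widetilde G_j\,g_{t_k+j}.$$
By item 4 and summation by parts, replacing each $g_t$ by $\tanh(x_t/2)$ changes the sum by $\widetilde O(L^{3/2})$. The contribution of $x_{t_k}$ cancels because $\sum_j\widetilde G_j=0$. Therefore
$$\alpha_k-\langle\varphi_k,\mu\rangle\lesssim\frac c{\sqrt M}+\frac1{\eta cL^{3/2}}\lesssim\frac c{\sqrt M}.$$

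*Case 2: $\eta>T^{-1/2}$.* Here we use feedback to keep the two weights balanced. Put $\gamma=\lambda/300$. For $T_0+2\le t\le3T_0$, give group 1 the offset $-\gamma g_{t-1}$, or zero if that sign was not observed. All other offsets are zero.

By item 5, there is a $\rho$ with $c/\sqrt M\le\rho\lesssim c/\sqrt M$ that bounds $|c\langle u_t,\mu\rangle|$ for all $t\le3T_0$. Put $x^\circ=8\rho/\gamma$. Then $x^\circ\lesssim c/(\varepsilon\sqrt M)\le c$, so $x^\circ\le1$.

Suppose $T_0+2\le t'<t\le3T_0+1$ and $x_j>x^\circ$ for all $t'<j\le t$. On this interval, $\gamma\tanh(x_j/2)\ge\gamma x^\circ/4=2\rho$. With $l=t-t'$, equation (5) and items 3 and 4 give
$$x_t-x_{t'}\le\eta\big(-\rho l+\widetilde O(c\sqrt l)\big). \tag{8}$$
We have $x_{T_0+2}\lesssim\eta c\sqrt T$, whereas $\rho(T_0-1)\ge\sqrt T/(20c)$. Hence $x$ cannot stay above $x^\circ$ throughout $[T_0+2,2T_0+1]$.

The right side of (8) is at most $\widetilde O(\eta c^2/\rho)$ for every $l$. Apply it from the last time at which $x\le x^\circ$, and argue symmetrically below $-x^\circ$. This gives
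$$x_t\lesssim\frac c{\varepsilon\sqrt M}+\eta c\sqrt M\qquad\text{for }2T_0<t\le3T_0+1.$$
In particular, $x_{3T_0+1}\le2\eta\varepsilon T$.

Finally, take $j=\lfloor L/2\rfloor$, so that $G_j=\Theta(L)$, and set
$$\alpha_k=-\frac1{cG_j}\sum_{t=t_k}^{t_k+j-1}\omega_t.$$
By (7) and the choice of $L$,
$$\alpha_k-\langle\varphi_k,\mu\rangle\lesssim\frac c{\sqrt M}+\frac1{\varepsilon\eta L\sqrt M}+\frac{\sqrt M}L\lesssim\frac c{\sqrt M}.\qquad∎$$

## 5 Reweighting

Under resampling, the learner sees a random draw from the weights. Under reweighting, the weights themselves enter the iterate. The next theorem shows that this difference removes the protection of Theorem 4.1.

**Theorem 5.1.** Let $n,T,D,\varepsilon,\eta$ and $c$ be as in Theorem 4.5. For every $m\le c^4D/\varepsilon^2$, there is a convex instance with $n$ groups and squared radius $D$ on which the reweighting variant has excess risk at least $2\varepsilon$ with probability at least $3/4$.

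*Proof.* Modify the construction of Section 4.2 as follows.

- Take $M$ to be a multiple of $m$ in $[c^4D/\varepsilon^2,2c^4D/\varepsilon^2]$. Define $K$ and $\kappa$ as before, and set $L=\lceil1/\kappa\rceil$.
- Let every group other than 1 and 2 be a point mass at $(3,0)$.
- Omit the probing blocks, so that $r_t=0$ up to time $3T_0$.

The bounds (4) still hold, because $K\lesssim c^2D$. Also, $L\lesssim c^2T$. Every record has at most three atoms, and $d_t$ depends only on $\pi_{1:t-2}$. The proofs of items 1–3 of Claim 4.2 apply unchanged.

For $t\le T_0$, the records $\pi_{1:t-2}$ leave finitely many possibilities for $y_t=(u_t,a_t)$. Choose $o_t$, with magnitude at most $\lambda/300$, so that for each possibility the map
$$(z,z')\longmapsto f(y_t,z)+o_t(z)-f(y_t,z')-o_t(z')$$
is injective on pairs consisting of a group 1 point and a group 2 point. Such a choice exists because each collision confines $o_t$ to a hyperplane. Use no offsets after time $T_0$.

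The records determine $y_t$, $x_t$ and $x_{t+1}$. They therefore reveal both validation points drawn in each round $t\le T_0$. Let $\hat\mu$ be the average, over these rounds, of the difference between the two $\zeta$ components. Then $\mathbb E\|\hat\mu-\mu\|^2\le4/T_0$. With probability at least $0.99$,
$$\|\hat\mu-\mu\|\lesssim T^{-1/2}\lesssim c/\sqrt M.$$
Summing (5) with $r_t=0$, and using items 2 and 3, gives the second part of (6).

The proof of Theorem 4.5 now shows that $w_{t,1}\le T^{-3}$ for all $t>5T_0$. The gradient opposing the force on $a$ is then at most $8\varepsilon T^{-3}\le\lambda/600$. So $a_t$ again rises by at least $\lambda^2/600$ per round until it reaches 1, and the rest of that proof applies. ∎

## 6 Conclusions

The additive sample complexity of [12] does not extend to an auditor that keeps resampling a fixed validation set. Each group then costs about $\sqrt D/\varepsilon^2$ points at the standard learning rate. Slowing the auditor reduces the exponent of $D$ to $1/4$, but no further. These costs are still far below the $D/\varepsilon^2$ forced by reweighting, because random group draws hide most of what the weights contain about the validation data.

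The lower bounds are worst-case statements. Their losses are purpose-built and have very high dimension, and Theorem 5.1 uses exact arithmetic. We have treated batch size one and the standard SGD step size, and our matching upper bound covers auditor rates up to the standard one. Larger batches, upper bounds for faster auditors, and losses with Lipschitz gradients remain open.

## References

[1] I. Amir, T. Koren, R. Livni. SGD generalizes better than GD (and regularization doesn't help). COLT, 2021.

[2] J. An, L. Ying, Y. Zhu. Why resampling outperforms reweighting for correcting sampling bias with stochastic gradients. ICLR, 2021.

[3] R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, J. Ullman. Algorithmic stability for adaptive data analysis. STOC, 2016.

[4] G. Blanc. Subsampling suffices for adaptive data analysis. STOC, 2023.

[5] A. Blum, M. Hardt. The Ladder: A reliable leaderboard for machine learning competitions. ICML, 2015.

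[6] N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[7] I. Dinur, K. Nissim. Revealing information while preserving privacy. PODS, 2003.

[8] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Generalization in adaptive data analysis and holdout reuse. NeurIPS, 2015.

[9] C. Dwork, S. Yekhanin. New efficient attacks on statistical disclosure control mechanisms. CRYPTO, 2008.

[10] V. Feldman, T. Steinke. Calibrating noise to variance in adaptive data analysis. COLT, 2018.

[11] M. Gaboardi, E. J. Gallego Arias, J. Hsu, A. Roth, Z. S. Wu. Dual Query: Practical private query release for high dimensional data. ICML, 2014.

[12] N. Haghtalab, M. I. Jordan, E. Zhao. On-demand sampling: Learning optimally from multiple distributions. NeurIPS, 2022. arXiv:2210.12529.

[13] M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS, 2010.

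[14] M. Hardt, J. Ullman. Preventing false discovery in interactive data analysis is hard. FOCS, 2014.

[15] R. Impagliazzo, V. Kabanets. Constructive proofs of concentration bounds. RANDOM, 2010.

[16] B. Peng. The sample complexity of multi-distribution learning. COLT, 2024.

[17] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22(4), 1994.

[18] S. Sagawa, P. W. Koh, T. Hashimoto, P. Liang. Distributionally robust neural networks for group shifts. ICLR, 2020.

[19] M. Schliserman, U. Sherman, T. Koren. The dimension strikes back with gradients: Generalization of gradient methods in stochastic convex optimization. ALT, 2025.

[20] T. Soma, K. Gatmiry, S. Gupta, S. Jegelka. Near-optimal algorithms for group distributionally robust optimization and beyond. arXiv:2212.13669.

[21] T. Steinke, J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. COLT, 2015.

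[22] L. Zhang et al. Stochastic approximation approaches to group distributionally robust optimization and beyond. arXiv:2302.09267.

[23] Z. Zhang, W. Zhan, Y. Chen, S. S. Du, J. D. Lee. Optimal multi-distribution learning. COLT, 2024.

[24] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

[25] T. Zrnic, M. Hardt. Natural analysts in adaptive data analysis. ICML, 2019.
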